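\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[1]{\par\medskip\noindent{\bf #1.}\ \itshape}{\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\hra}{\hookrightarrow}
\newcommand{\dhra}{\rightleftharpoons}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\AX}{\mathrm{AX}}

\title{Strong Validity in Unawareness Structures Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Halpern and R\^ego's axiomatization of strong
validity in the unawareness structures of Heifetz, Meier, and Schipper.
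It covers any number of agents, any set of primitive propositions, and all
eight combinations of the analogues of the reflexive, transitive, and
Euclidean properties. We take states to be 3-valued valuations restricted to
sublanguages, so that projections are restrictions of functions and no normal
forms are needed. The statement requires one correction. The original proof
infers $\phi$ from the formula ``$\phi$ has value 1''. This rule belongs to
Halpern and R\^ego's propositional system but is missing from their modal
systems. We show that without it all eight systems are incomplete as soon as
there is a primitive proposition, and that one application of it, at the end
of a derivation, always suffices.
\end{abstract}

\section{Introduction}

An agent may fail to know a fact because she lacks information, or because she
lacks the concepts needed to state it. \citet{FH} modeled the second kind of
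ignorance by adding an awareness operator to epistemic logic, and \citet{MR}
modeled it by attaching a vocabulary to each state. \citet{HMS06} (HMS below)
extended the latter approach to many agents. An HMS structure has one state
space for each vocabulary, and projections that take a state to its
descriptions in poorer vocabularies. Since a proposition outside the vocabulary
of a state is neither true nor false there, the resulting logic has three
truth values.

\citet{HR} (HR below) studied the formulas that are \emph{strongly valid},
that is, true at all states, in a language with a nonstandard implication
$\hra$. Their main theorem (Theorem 4.2) axiomatizes strong validity in eight
classes of HMS structures.\footnote{All references to HR, including the
correction below, concern the arXiv version. We have not consulted the journal
text.} Most of its proof is devoted to finding projections inside a canonical
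model and showing that they interact properly with knowledge. This calls for a
normal form theorem and a series of consistency arguments.

We show that this work can be avoided. We start from the 3-valued valuations
that make every theorem true, and restrict \emph{each} of them to \emph{each}
sublanguage. These restrictions are the states. The projections are further
restrictions, so they are automatically onto and compose correctly. A single
compactness lemma shows both that the possibility correspondences are well
defined and that the knowledge axiom yields generalized reflexivity.

The argument also exposes an omission in the statement of the theorem. The
language has a formula $\phi=1$ that says that $\phi$ is true, and HR's proof
passes from the provability of $\phi=1$ to that of $\phi$. This step is the
rule R1 of their propositional system, but R1 is not listed among the rules of
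their modal systems. If the list is taken literally, the theorem is false. We
prove that $\phi$ is strongly valid iff $\phi=1$ is provable in the system
exactly as listed. With R1 restored, this is HR's theorem for all formulas and
all eight classes. Like HR, we understand projections to preserve the truth
values of the primitive propositions that they retain.

Several ingredients come from earlier work. \citet{HMS08} build a canonical
structure from maximal consistent sets of sublanguages, with projections given
by restriction. Copying a model at every vocabulary, and intersecting
vocabularies to define what an agent considers possible, is how HR prove their
Theorem 3.2(b); see also the Kripke lattices of \citet{BR}. \citet{BS} obtain
HMS structures from models for sublanguages that are linked by bounded
morphisms. These constructions concern languages without $\hra$ and do not
address strong validity. Our compactness lemma is a version of the standard
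argument that modal equivalence is a bisimulation on saturated models
\citep[Section 2.5]{BdRV}. We know of no proof of the strong validity theorem
other than HR's. Ours assumes no result from any of these papers.

Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:strong} gives the axioms and states the results,
Section~\ref{sec:comparison} compares our proof with HR's, and
Section~\ref{sec:conclusion} concludes. Full proofs, including soundness, are
in the appendix.

\section{Background}\label{sec:background}

We use HR's syntax and semantics, written in terms of truth values.

\subsection{The language}

Fix agents $1,\ldots,n$ and a set $\Phi$ of primitive propositions, of any
cardinality. For $\Psi\subseteq\Phi$, let $\Lang(\Psi)$ consist of the formulas
built from $\top$ and the members of $\Psi$ using $\neg$, $\land$, $\hra$, and
$K_1,\ldots,K_n$. Let $\Phi_\phi$ be the set of primitive propositions in
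$\phi$. We write $\phi\lor\psi$ for $\neg(\neg\phi\land\neg\psi)$ and
$\phi\dhra\psi$ for $(\phi\hra\psi)\land(\psi\hra\phi)$. Iterated implications
associate to the right. The empty conjunction is $\top$ and the empty
disjunction is $\neg\top$.

A \emph{valuation} is a function $v:\Lang(\Phi)\to\{0,1/2,1\}$ that has
$v(\top)=1$ and obeys the following tables, in which the row gives the first
argument:
\[
\begin{array}{c|c}
 & \neg\\ \hline 0&1\\ 1/2&1/2\\ 1&0
\end{array}
\qquad
\begin{array}{c|ccc}
\land&0&1/2&1\\ \hline 0&0&1/2&0\\ 1/2&1/2&1/2&1/2\\ 1&0&1/2&1
\end{array}
\qquad
\begin{array}{c|ccc}
\hra&0&1/2&1\\ \hline 0&1&1/2&1\\ 1/2&1&1&1\\ 1&0&1/2&1
\end{array}
\]
No constraint is placed on $v(p)$ or $v(K_i\phi)$. We call a formula
\emph{true}, \emph{false}, or \emph{undefined} if its value is $1$, $0$, or
$1/2$, respectively. Thus $\phi\hra\psi$ is true exactly when two conditions
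hold: $\psi$ is defined if $\phi$ is, and $\psi$ is true if $\phi$ is.

The formulas $\phi=1$, $\phi=0$, and $\phi=1/2$ abbreviate
\[
\neg(\phi\hra\neg\top),\qquad \neg(\neg\phi\hra\neg\top),\qquad
(\phi\hra\neg\top)\land(\neg\phi\hra\neg\top).
\]
By the tables, $\phi=k$ is true if $\phi$ has value $k$ and false otherwise.
In particular, it is always defined.

\subsection{The HMS model}

An \emph{HMS structure} has a set $\Sigma$ of states, which is a disjoint union
of spaces $S_\Psi$ for $\Psi\subseteq\Phi$, together with the following data:
\begin{itemize}
\item an interpretation $\pi:\Sigma\times\Phi\to\{0,1/2,1\}$ such that, for
$s\in S_\Psi$, we have $\pi(s,p)\ne1/2$ iff $p\in\Psi$;
\item a possibility correspondence $\K_i:\Sigma\to2^\Sigma$ for each agent $i$;
\item surjections $\rho_{\Psi',\Psi}:S_{\Psi'}\to S_\Psi$ for
$\Psi\subseteq\Psi'$, called \emph{projections}, such that
$\rho_{\Psi',\Psi}\circ\rho_{\Psi'',\Psi'}=\rho_{\Psi'',\Psi}$, and
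$\pi(\rho_{\Psi',\Psi}(s),p)=\pi(s,p)$ for $p\in\Psi$.\footnote{HR leave the
last condition tacit; it is the case of literals in their Lemma C.1. We use it
only for the soundness of the axiom T$'$ below.}
\end{itemize}
The map $\rho_{\Psi,\Psi}$ is onto and idempotent, so it is the identity. For
$E\subseteq S_\Psi$, put
$E^\uparrow=\bigcup_{\Psi'\supseteq\Psi}\rho_{\Psi',\Psi}^{-1}(E)$. We always
require three coherence conditions.
\begin{enumerate}
\item \emph{Confinedness}: for $s\in S_\Psi$, there is $\Psi'\subseteq\Psi$
with $\K_i(s)\subseteq S_{\Psi'}$.
\item \emph{Projections preserve knowledge}:
$\rho_{\Psi_2,\Psi_1}(\K_i(s))=\K_i(\rho_{\Psi_3,\Psi_1}(s))$ whenever
$\Psi_1\subseteq\Psi_2\subseteq\Psi_3$, $s\in S_{\Psi_3}$, and
$\K_i(s)\subseteq S_{\Psi_2}$.
\item \emph{Projections preserve ignorance}:
$\K_i(s)^\uparrow\subseteq\K_i(\rho_{\Psi',\Psi}(s))^\uparrow$ whenever
$\Psi\subseteq\Psi'$ and $s\in S_{\Psi'}$.
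\end{enumerate}
Three more conditions are optional.
\begin{itemize}
\item[($r$)] \emph{Generalized reflexivity}: $s\in\K_i(s)^\uparrow$.
\item[($t$)] \emph{Stationarity, part (a)}: $\K_i(s')\subseteq\K_i(s)$ for
$s'\in\K_i(s)$.
\item[($e$)] \emph{Stationarity, part (b)}: $\K_i(s')\supseteq\K_i(s)$ for
$s'\in\K_i(s)$.
\end{itemize}
For $C\subseteq\{r,t,e\}$, the class $\HH_n^C(\Phi)$ consists of the structures
that satisfy conditions 1--3 and those in $C$.

Each state $s$ determines a valuation $v_s$, by $v_s(p)=\pi(s,p)$ and
\begin{equation}\label{eq:K}
v_s(K_i\phi)=
\begin{cases}
1/2&\text{if $v_s(\phi)=1/2$,}\\
1&\text{if $v_s(\phi)\neq1/2$ and $v_t(\phi)=1$ for all $t\in\K_i(s)$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
A formula $\phi$ is \emph{(strongly) valid} in a class if $v_s(\phi)=1$ for
every state $s$ of every structure in the class.

\section{Strong Validity}\label{sec:strong}

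Let $\AX$ be HR's system $\AX_n^{K,\hra}$, which has the following axioms and
rules.
\begin{description}
\item[{\rm Prop$'$.}] Every substitution instance of a 3-valued propositional
tautology.
\item[{\rm K$'$.}] $(K_i\phi\land K_i(\phi\hra\psi))\hra K_i\psi$.
\item[{\rm Conf1.}] $(\phi=1/2)\hra K_i(\phi=1/2)$, for $\phi$ not containing
$\hra$.
\item[{\rm Conf2.}] $\neg K_i(\phi=1/2)\hra K_i((\phi\lor\neg\phi)=1)$.
\item[{\rm B1.}] $((K_i\phi)=1/2)\dhra(\phi=1/2)$.
\item[{\rm B2.}] $(((\phi=0)\lor(\phi=1))\land K_i(\phi=1))\hra((K_i\phi)=1)$.
\item[{\rm MP$'$.}] From $\phi$ and $\phi\hra\psi$ infer $\psi$.
\item[{\rm Gen.}] From $\phi$ infer $K_i\phi$.
\end{description}
A tautology is a propositional formula, in any number of letters, that is true
under every assignment of the three values. So a formula is an instance of
Prop$'$ iff every valuation makes it true: regard its outermost subformulas of
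the form $K_i\psi$ as letters. The axioms that correspond to $r$, $t$, and $e$
are, in that order,
\begin{description}
\item[{\rm T$'$.}]
$K_i\phi\hra\bigl(\phi\lor\bigvee_{p\in\Phi_\phi}K_i(p=1/2)\bigr)$.
\item[{\rm 4$'$.}] $K_i\phi\hra K_iK_i\phi$.
\item[{\rm 5$'$.}] $\neg K_i\neg K_i\phi\hra(K_i\phi\lor K_i(\phi=1/2))$.
\end{description}
Finally, HR's propositional system $\AX_3$ has the rule
\begin{description}
\item[{\rm R1.}] From $\phi=1$ infer $\phi$.
\end{description}

\begin{theorem}\label{thm:main}
Let $\CC\subseteq\{\mathrm{T}',4',5'\}$, and let $C$ be the matching subset of
$\{r,t,e\}$. For every $\phi\in\Lang(\Phi)$, the following are equivalent:
\begin{itemize}
\item[(a)] $\phi$ is valid in $\HH_n^C(\Phi)$;
\item[(b)] $\phi=1$ is provable in $\AX\cup\CC$;
\item[(c)] $\phi$ is provable in $\AX\cup\CC\cup\{\mathrm{R1}\}$.
\end{itemize}
\end{theorem}

HR state the equivalence of (a) and (c) without mentioning R1, but their proof
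relies on it. They apply their Lemma B.4, which is about systems that include
$\AX_3$, to $\AX$. They also end the proof of their Lemma C.2 by passing from
$\phi=1$ to $\phi$, citing Prop$'$ and MP$'$. However, $(p=1)\hra p$ is not a
tautology, since it is undefined when $p$ is. No other argument can fill this
gap.

\begin{proposition}\label{pro:R1}
If $p\in\Phi$, then $p\hra(K_1p\lor\neg K_1p)$ is valid in all HMS structures,
but is not provable in $\AX\cup\{\mathrm{T}',4',5'\}$.
\end{proposition}

\section{A Comparison of the Proofs}\label{sec:comparison}

Both proofs begin with the usual canonical accessibility relation. Our
Lemma~\ref{lem:canonical} corresponds to HR's Lemma C.2 and their treatment of
4$'$ and 5$'$. Working with valuations lets us dispense with their auxiliary
class of definitely 2-valued formulas and its maximal consistent subsets.

The main difference is in what follows. HR look for the projection of a
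canonical state among the other canonical states. They must show that it exists
(Lemma C.3), that it is unique (Lemma C.4), and that projections compose (Lemma
C.5). Uniqueness is delicate because, in the presence of $\hra$, a formula can
be true at a state even though it mentions propositions outside the vocabulary
of that state. HR handle this by converting formulas to Boolean combinations of
statements about the values of $\hra$-free formulas. They then use this normal
form to obtain a criterion for accessibility (Lemma C.6) and the coherence
conditions (Proposition C.7).

In our structure, a valuation $v$ is represented by its restriction to the
language of the primitive propositions that it defines. We never need to know
that this restriction determines $v$, or that its projections represent other
valuations in the same way. Thus the uniqueness and existence questions do not
arise. We also keep the restrictions of $v$ to vocabularies containing
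propositions that $v$ leaves undefined, and interpret those propositions as
false. No agent ever considers these extra states possible, so they do not
affect the truth lemma, and they make the projections onto by definition. All
that remains of the five results above is the short Lemma~\ref{lem:lift},
followed by a check of the definitions.

\section{Conclusion}\label{sec:conclusion}

Once R1 is restored, completeness for strong validity in HMS structures takes
little more than completeness for ordinary epistemic logic. The lattice of
spaces and its coherence conditions come from restricting valuations to
sublanguages. The system without R1 already proves that each valid formula has
value 1, and R1 is needed only to remove the suffix ``$=1$''.

\begin{thebibliography}{9}

\bibitem[Belardinelli and Rendsvig(2021)]{BR}
Belardinelli, G. and R.~K. Rendsvig (2021). Awareness logic: Kripke lattices as
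a middle ground between syntactic and semantic models. arXiv:2106.12868.

\bibitem[Belardinelli and Schipper(2023)]{BS}
Belardinelli, G. and B.~C. Schipper (2023). Implicit knowledge in unawareness
structures. arXiv:2311.03608.

\bibitem[Blackburn, de~Rijke, and Venema(2001)]{BdRV}
Blackburn, P., M.~de~Rijke, and Y.~Venema (2001). \emph{Modal Logic}. Cambridge
University Press.

\bibitem[Fagin and Halpern(1988)]{FH}
Fagin, R. and J.~Y. Halpern (1988). Belief, awareness, and limited reasoning.
\emph{Artificial Intelligence} 34, 39--76.

\bibitem[Halpern and R\^ego(2005)]{HR}
Halpern, J.~Y. and L.~C. R\^ego (2005). Interactive unawareness revisited.
arXiv:cs/0509058. Journal version: \emph{Games and Economic Behavior} 62
(2008), 232--262.

\bibitem[Heifetz, Meier, and Schipper(2006)]{HMS06}
Heifetz, A., M.~Meier, and B.~C. Schipper (2006). Interactive unawareness.
\emph{Journal of Economic Theory} 130, 78--94.

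\bibitem[Heifetz, Meier, and Schipper(2008)]{HMS08}
Heifetz, A., M.~Meier, and B.~C. Schipper (2008). A canonical model for
interactive unawareness. \emph{Games and Economic Behavior} 62, 304--324.

\bibitem[Modica and Rustichini(1999)]{MR}
Modica, S. and A.~Rustichini (1999). Unawareness and partitional information
structures. \emph{Games and Economic Behavior} 27, 265--298.

\end{thebibliography}

\appendix

\section{Proofs of Theorems}

\begin{restated}{Theorem~\ref{thm:main}}
Let $\CC\subseteq\{\mathrm{T}',4',5'\}$, and let $C$ be the matching subset of
$\{r,t,e\}$. For every $\phi\in\Lang(\Phi)$, the following are equivalent:
(a) $\phi$ is valid in $\HH_n^C(\Phi)$; (b) $\phi=1$ is provable in
$\AX\cup\CC$; (c) $\phi$ is provable in $\AX\cup\CC\cup\{\mathrm{R1}\}$.
\end{restated}

One application of R1 shows that (b) implies (c). We prove that (a) implies (b)
in Section~\ref{sec:complete}, and that (c) implies (a) in
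Section~\ref{sec:sound}.

\subsection{Completeness}\label{sec:complete}

Here $\vdash$ and ``theorem'' refer to $\AX\cup\CC$, without R1. Let $\Omega$
be the set of valuations that make every theorem true. For $v\in\Omega$, put
\begin{align*}
D(v)&=\{p\in\Phi: v(p)\ne1/2\},\\
R_i(v)&=\{w\in\Omega: w(\phi)=1\text{ for all $\phi$ such that }v(K_i\phi)=1\},
\end{align*}
and write $v|\Psi$ for the restriction of $v$ to $\Lang(\Psi)$. The set of all
valuations and the sets $R_i(v)$ are closed in the product space
$\{0,1/2,1\}^{\Lang(\Phi)}$, so they are compact by Tychonoff's theorem.

\begin{lemma}\label{lem:deduction}
Let $\Gamma$ be a set of formulas. If $v(\phi)=1$ for every $v\in\Omega$ that
makes all of $\Gamma$ true, then
$\vdash\gamma_1\hra\cdots\hra\gamma_k\hra(\phi=1)$ for some $k\ge0$ and
$\gamma_1,\ldots,\gamma_k\in\Gamma$.
\end{lemma}

\begin{proof}
By compactness, there are theorems $\theta_1,\ldots,\theta_m$ and formulas
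$\gamma_1,\ldots,\gamma_k\in\Gamma$ such that every valuation that makes them
all true makes $\phi$ true. The formula
\[
\theta_1\hra\cdots\hra\theta_m\hra\gamma_1\hra\cdots\hra\gamma_k\hra(\phi=1)
\]
is always defined, because its last consequent is. It is never false, since
that would require all the antecedents to be true and $\phi=1$ to be false. So
it is an instance of Prop$'$, and $m$ applications of MP$'$ give the result.
\end{proof}

\begin{lemma}\label{lem:canonical}
Let $v\in\Omega$.
\begin{itemize}
\item[(a)] $v(K_i\phi)=1/2$ iff $v(\phi)=1/2$. If $v(\phi)\ne1/2$, then
$v(K_i\phi)=1$ iff $w(\phi)=1$ for all $w\in R_i(v)$.
\item[(b)] If $w,x\in R_i(v)$, then $D(x)=D(w)\subseteq D(v)$.
\item[(c)] If $4'\in\CC$ and $w\in R_i(v)$, then $R_i(w)\subseteq R_i(v)$.
\item[(d)] If $5'\in\CC$ and $w\in R_i(v)$, then $R_i(w)\supseteq R_i(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim is B1. In the second, ``only if'' is the definition of
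$R_i$. For the converse, Lemma~\ref{lem:deduction} gives a theorem
$\gamma_1\hra\cdots\hra\gamma_k\hra(\phi=1)$ with $v(K_i\gamma_j)=1$ for all
$j$. By Gen, $v$ makes $K_i(\gamma_1\hra\cdots\hra\gamma_k\hra(\phi=1))$ true.
Using K$'$ $k$ times, we see that $v$ makes $K_i(\phi=1)$ true. Since
$v(\phi)\ne1/2$, B2 gives $v(K_i\phi)=1$.

(b) If $p\notin D(v)$, then $v$ makes $K_i(p=1/2)$ true by Conf1, so
$p\notin D(w)$. If $p\in D(w)$, then $v$ makes $K_i(p=1/2)$ false by (a). By
Conf2 it makes $K_i((p\lor\neg p)=1)$ true, so $p\in D(x)$. The roles of $w$
and $x$ are symmetric.

(c) Let $x\in R_i(w)$. If $v(K_i\phi)=1$, then $v(K_iK_i\phi)=1$ by 4$'$, so
$w(K_i\phi)=1$ and $x(\phi)=1$.

(d) Let $x\in R_i(v)$ and suppose that $w(K_i\phi)=1$. Let $\psi$ be the
formula $\phi=1$, which is always defined. By (a), $w(K_i\psi)=1$. By (a)
again, with $w$ as witness, $v$ makes both $K_i\neg K_i\psi$ and
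$K_i(\psi=1/2)$ false. Hence $v(K_i\psi)=1$ by 5$'$. So $x(\psi)=1$, that is,
$x(\phi)=1$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $v,x\in\Omega$ and $\Psi\subseteq\Phi$. If $x(\phi)=1$ for every
$\phi\in\Lang(\Psi)$ such that $v(K_i\phi)=1$, then $w|\Psi=x|\Psi$ for some
$w\in R_i(v)$.
\end{lemma}

\begin{proof}
Suppose not. As $R_i(v)$ is compact, there are
$\phi_1,\ldots,\phi_m\in\Lang(\Psi)$ such that each $w\in R_i(v)$ differs from
$x$ on some $\phi_j$. Let $k_j=x(\phi_j)$, and let $\chi\in\Lang(\Psi)$ be the
formula $\neg\bigwedge_j(\phi_j=k_j)$. It is always defined, and it is true
throughout $R_i(v)$, so $v(K_i\chi)=1$ by Lemma~\ref{lem:canonical}(a). But
$x(\chi)=0$, contrary to the hypothesis.
\end{proof}

\paragraph{The structure.}
For each $\Psi\subseteq\Phi$, let $S_\Psi=\{v|\Psi:v\in\Omega\}$. These spaces
are disjoint, since their members are functions with different domains. Let
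$\rho_{\Psi',\Psi}$ be restriction to $\Lang(\Psi)$. For $s\in S_\Psi$, put
\[
\pi(s,p)=
\begin{cases}
1/2&\text{if $p\notin\Psi$,}\\
1&\text{if $p\in\Psi$ and $s(p)=1$,}\\
0&\text{otherwise.}
\end{cases}
\]
The projections are onto, compose correctly, and preserve $\pi$ on the
propositions that they retain. A state lies in $E^\uparrow$ iff, as a function,
it extends some member of $E$. Finally, put
\begin{equation}\label{eq:def}
\K_i(v|\Psi)=\{\,w|(\Psi\cap D(w)) : w\in R_i(v)\,\}.
\end{equation}
To see that this is well defined, suppose that $v|\Psi=v'|\Psi$ and
$x\in R_i(v')$. Then $v$ and $x$ satisfy the hypothesis of
Lemma~\ref{lem:lift}, so $w|\Psi=x|\Psi$ for some $w\in R_i(v)$. It follows
that $\Psi\cap D(w)=\Psi\cap D(x)$, and that $w$ and $x$ contribute the same
state to (\ref{eq:def}). By symmetry, $v$ and $v'$ give the same set.

\paragraph{The structure is in $\HH_n^C(\Phi)$.}
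\emph{Confinedness} holds because, by Lemma~\ref{lem:canonical}(b), the set
$\Psi\cap D(w)$ in (\ref{eq:def}) does not depend on $w$.

\emph{Projections preserve knowledge.} Suppose that
$\Psi_1\subseteq\Psi_2\subseteq\Psi_3$ and $\K_i(v|\Psi_3)\subseteq S_{\Psi_2}$.
Then $\Psi_1\subseteq D(w)$ for all $w\in R_i(v)$. So both
$\rho_{\Psi_2,\Psi_1}(\K_i(v|\Psi_3))$ and $\K_i(v|\Psi_1)$ equal
$\{w|\Psi_1:w\in R_i(v)\}$.

\emph{Projections preserve ignorance.} If $\Psi\subseteq\Psi'$, a function that
extends $w|(\Psi'\cap D(w))$ also extends $w|(\Psi\cap D(w))$.

\emph{Generalized reflexivity.} Suppose that $\mathrm{T}'\in\CC$. Given
$v\in\Omega$, let $A$ be the set of all $p$ such that $v$ does not make
$K_i(p=1/2)$ true. If $\phi\in\Lang(A)$ and $v(K_i\phi)=1$, then $v$ makes some
disjunct of the consequent of T$'$ true, and this disjunct can only be $\phi$.
So Lemma~\ref{lem:lift}, with $x=v$, gives $w\in R_i(v)$ with $w|A=v|A$. By the
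definitions of $A$ and $R_i$, we have $D(w)\subseteq A$. Hence, for every
$\Psi$, the state $v|\Psi$ extends $w|(\Psi\cap D(w))\in\K_i(v|\Psi)$.

\emph{Stationarity.} Let $s'=w|(\Psi\cap D(w))$, where $w\in R_i(v)$. Since
$D(x)\subseteq D(w)$ for $x\in R_i(w)$, we have
\[
\K_i(s')=\{\,x|(\Psi\cap D(x)):x\in R_i(w)\,\}.
\]
Comparing this with (\ref{eq:def}), we get ($t$) from
Lemma~\ref{lem:canonical}(c) if $4'\in\CC$, and ($e$) from
Lemma~\ref{lem:canonical}(d) if $5'\in\CC$.

\paragraph{The truth lemma.}
For $v\in\Omega$, let $\hat v$ be the state $v|D(v)$. Then
$\pi(\hat v,p)=v(p)$ for all $p\in\Phi$. By (\ref{eq:def}) and
Lemma~\ref{lem:canonical}(b), $\K_i(\hat v)=\{\hat w:w\in R_i(v)\}$. It follows
by induction on $\phi\in\Lang(\Phi)$ that, for all $v\in\Omega$, the value of
$\phi$ at the state $\hat v$ is $v(\phi)$. Indeed, both sides obey the tables
for the propositional connectives, and Lemma~\ref{lem:canonical}(a) is exactly
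the clause (\ref{eq:K}) for $K_i$.

Now suppose that $\phi=1$ is not provable. By Lemma~\ref{lem:deduction} with
$\Gamma=\emptyset$, some $v\in\Omega$ has $v(\phi)\ne1$. Then $\phi$ is not true
at $\hat v$, so it is not valid in $\HH_n^C(\Phi)$. Thus (a) implies (b). \qed

\subsection{Soundness}\label{sec:sound}

The axiom T$'$ is the only one whose validity involves the projections. For
$s\in S_\Delta$ and any $\Psi\subseteq\Phi$, write $s_\Psi$ for
$\rho_{\Delta,\Delta\cap\Psi}(s)$.

\begin{lemma}\label{lem:project}
In a structure in $\HH_n^{\{r\}}(\Phi)$, each formula in $\Lang(\Psi)$ has the
same value at $s$ as at $s_\Psi$.
\end{lemma}

\begin{proof}
This holds for primitive propositions. By (\ref{eq:K}), it follows for all
formulas by induction once we show that $\K_i(s_\Psi)$ equals
$E=\{t_\Psi:t\in\K_i(s)\}$. By confinedness, $\K_i(s)\subseteq S_A$ and
$\K_i(s_\Psi)\subseteq S_B$ for some $A$ and some $B\subseteq\Psi$. Both sets
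are nonempty by ($r$). Since projections preserve knowledge,
$\K_i(s_{A\cap\Psi})=E\subseteq S_{A\cap\Psi}$. Since the projections from $s$
to $s_\Psi$ and from $s_\Psi$ to $s_{A\cap\Psi}$ preserve ignorance,
\[
\K_i(s)\subseteq\K_i(s_\Psi)^\uparrow
\qquad\text{and}\qquad
\K_i(s_\Psi)\subseteq E^\uparrow .
\]
These inclusions force $B\subseteq A$ and $A\cap\Psi\subseteq B$, so
$B=A\cap\Psi$. They then say that $E\subseteq\K_i(s_\Psi)$ and
$\K_i(s_\Psi)\subseteq E$.
\end{proof}

Instances of Prop$'$ are valid because each $v_s$ is a valuation. The rules
MP$'$, Gen, and R1 preserve validity, by the tables and (\ref{eq:K}). The
remaining axioms are implications, if we count B1 as two. In each of them the
consequent is defined wherever the antecedent is. For K$'$, this is because
$\psi$ is defined if $\phi$ and $\phi\hra\psi$ are. In T$'$, 4$'$, and 5$'$,
both sides are defined exactly where $\phi$ is. In the others, both sides are
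always defined. So it suffices to assume that the antecedent is true at a state
$s$ and to show that the consequent is true there.

For K$'$, B1, and B2, this is immediate from (\ref{eq:K}). For the rest, note
that whether a compound formula is defined at a state depends only on which of
its immediate subformulas are defined at that state. By induction, whether
$\phi$ is defined at a state of $S_\Psi$ depends only on $\Psi$; and if $\phi$
does not contain $\hra$, it is defined there iff $\Phi_\phi\subseteq\Psi$.
Together with confinedness, the first fact gives Conf2 and the second gives
Conf1.

For 4$'$, assume ($t$). If $s'\in\K_i(s)$, then $\phi$ is true at $s'$ and
throughout $\K_i(s')\subseteq\K_i(s)$, so $K_i\phi$ is true at $s'$.

For 5$'$, assume ($e$). There is $s'\in\K_i(s)$ at which $K_i\phi$ is true or
undefined. In the first case, $\phi$ is true throughout
$\K_i(s)\subseteq\K_i(s')$. In the second, $\phi$ is undefined at $s'$, and
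hence throughout $\K_i(s)$. Either way, one disjunct of the consequent is true
at $s$.

For T$'$, assume ($r$), and let $\K_i(s)\subseteq S_A$. If some $p\in\Phi_\phi$
is not in $A$, then $K_i(p=1/2)$ is true at $s$. Otherwise $\phi\in\Lang(A)$.
By ($r$), $s_A\in\K_i(s)$, so $\phi$ is true at $s_A$, and hence at $s$ by
Lemma~\ref{lem:project}.

Thus (c) implies (a), and Theorem~\ref{thm:main} is proved. \qed

\subsection{The need for R1}

\begin{restated}{Proposition~\ref{pro:R1}}
If $p\in\Phi$, then $p\hra(K_1p\lor\neg K_1p)$ is valid in all HMS structures,
but is not provable in $\AX\cup\{\mathrm{T}',4',5'\}$.
\end{restated}

\begin{proof}
Wherever $p$ is defined, so is $K_1p$, and then $K_1p\lor\neg K_1p$ is true.
This proves validity.

Let $U=\{a,b\}$ be a two-element set. Assign a set $d(\phi)\subseteq U$ to each
formula by taking $d(\top)=U$, $d(q)=\{a\}$ for $q\in\Phi$, and
\begin{align*}
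d(\neg\phi)&=d(\phi), &
d(\phi\hra\psi)&=(U\setminus d(\phi))\cup d(\psi),\\
d(\phi\land\psi)&=d(\phi)\cap d(\psi), &
d(K_i\phi)&=\begin{cases}U&\text{if $d(\phi)=U$,}\\
\emptyset&\text{otherwise.}\end{cases}
\end{align*}
Call $\phi$ \emph{total} if $d(\phi)=U$. We claim that every provable formula
is total.

Consider an instance of Prop$'$ obtained by substituting formulas $\psi_j$ for
the letters $q_j$ of a tautology, and fix $u\in U$. Give $q_j$ the value $1$ if
$u\in d(\psi_j)$ and the value $1/2$ otherwise. By induction, a propositional
formula is defined under this assignment iff $u$ lies in the set assigned to
its substitution instance. A tautology is always defined, so the instance is
total.

Every formula of the form $\psi=k$ is total, and hence so is $K_i(\psi=k)$. An
implication with a total consequent is total, which covers Conf1, Conf2, B1,
and B2. The antecedent of K$'$ is assigned $\emptyset$ unless $\phi$ and
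$\phi\hra\psi$ are total, and in that case $K_i\psi$ is total. The antecedents
of T$'$, 4$'$, and 5$'$ are assigned $\emptyset$ unless $\phi$ is total, and in
that case their consequents are total. Finally, MP$'$ and Gen preserve
totality. This proves the claim.

Since $d(K_1p\lor\neg K_1p)=\emptyset$, we have
$d(p\hra(K_1p\lor\neg K_1p))=\{b\}$. So this formula is not provable.
\end{proof}

\end{document}
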